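\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{example}{Example}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\an}{\operatorname{an}}
\newcommand{\sep}{\operatorname{sepset}}
\newcommand{\sto}{\mathrel{{\ast}\!\!\rightarrow}}
\newcommand{\sfrom}{\mathrel{\leftarrow\!\!{\ast}}}

\title{Learning most of a sparse Gaussian causal graph\\
from an arbitrarily selected sample}
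\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study causal structure learning from a sample whose selection mechanism is
unknown and may depend on every observed and latent variable. The graph targeted
by the FCI and RFCI algorithms can then be complete and free of causal
information. We show that most of the causal structure of the \emph{unselected}
population can nevertheless be learned. Selection enters our bounds through one
number $\kappa$. It is $\log(1/\pi)$ if units are included independently with
overall probability $\pi$, and at most $\log(eN/n)$ if an adversary picks $n$ out
of $N$ units. We assume that the population is Gaussian with bounded condition
number, that its maximal ancestral graph has bounded degree and separating sets of
bounded size, and that a restricted form of $\lambda$-strong faithfulness holds.
From order $\lambda^{-2}\log p$ selected units, a polynomial-time algorithm then
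finds the population skeleton up to $O(\kappa/\lambda^2)$ errors with high
probability, whatever the number $p$ of variables. If it propagates orientations
for $r$ steps, it returns $O((r+1)\kappa/\lambda^2)$ false edge marks. Without
selection, and with $r$ large, it finds every identifiable arrowhead. For small
$\lambda$ and $\kappa\ge3$ both orders are optimal until they reach $p$, the second
among methods that orient equally far when there is no selection.
\end{abstract}

\section{Introduction}

This paper asks how much of the causal structure of a population can be learned
when one does not know how the sample was chosen. Section~\ref{sec:graphical}
recalls the graphical treatment of selection. Section~\ref{sec:wide} explains why
it can be uninformative in large systems, and Section~\ref{sec:contrib} describes
our results.

\subsection{Systems with latent and selection variables}\label{sec:graphical}

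Let a causal system be described by a directed acyclic graph (DAG) with observed
variables $\bX$, latent variables $\bL$ and selection variables $\bS$.
Marginalizing over $\bL$ and conditioning on $\bS$ gives a maximal ancestral graph
(MAG) on $\bX$ \cite{RS02}. Under faithfulness, the FCI algorithm finds all edge
marks that are shared by the Markov equivalence class of this MAG
\cite{SMR99,Zhang08}.

Colombo, Maathuis, Kalisch and Richardson \cite{CMKR12} brought this theory to high
dimensions. They introduced the RFCI algorithm, which uses only local tests, and
proved that FCI and RFCI are consistent when the number $p$ of observed variables
is much larger than the sample size $n$. Later algorithms need polynomially many
tests for bounded degree \cite{CMH13}, or allow hubs by using approximate
separating sets \cite{CDS21}. In all of these results, the sparsity conditions and
the target of estimation refer to the system \emph{after} selection.

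\subsection{Complications arising from widespread selection}\label{sec:wide}

Participation in a study may depend, at least slightly, on nearly everything that
is measured. Suppose that one selection variable is a child of all observed
variables. The MAG is then complete and undirected. The sparsity conditions of
\cite{CMKR12} fail, and the oracle versions of FCI and RFCI return a complete graph
with a circle at every end of every edge. More generally, no ancestor of a
selection variable ever receives an arrowhead. The graph does not distinguish a
study that includes half of the population from one that includes an exponentially
small part of it.

Most other approaches restrict the form of the selection. They assume a parametric
model \cite{Heckman79}, a known graph \cite{BTP14}, a known truncation set
\cite{BDNP21}, or a truncation set of low complexity \cite{KTZ19}. In causal
discovery, recent work uses local independence patterns \cite{VZM22}, rank
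constraints \cite{Dai25} and score matching under hard selection \cite{Qiu26}. If
one only bounds the selection probabilities, then a single population parameter is
confined to an interval that does not shrink with $n$ \cite{AL13}.

We restrict only the \emph{amount} of selection. It is measured by a budget
$\kappa$ (Definition~\ref{def:budget}). If units are included independently with
overall probability $\pi$, one can take $\kappa=\log(1/\pi)$. If the sample is any
subset of $N$ independent units, even one chosen by an adversary who has seen all
of them, one can take $\kappa=\log(eN/n)$. For $N\le10^{10}$ this is below $25$. A
constant budget suffices to create or to hide a given edge. The question is how
many edges and orientations it can affect at once.

\subsection{New contributions}\label{sec:contrib}

Our main result, Theorem~\ref{th:main}, concerns a Gaussian population with
arbitrarily many latent variables. We assume that its correlation matrix has
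bounded condition number, that its MAG has bounded degree and separating sets of
bounded size, and that the partial correlations which decide adjacencies and
colliders are at least $\lambda$ in absolute value. The selected distribution need
not be Gaussian, sparse or faithful to any graph. We introduce the
Selection-Robust Causal Inference (SRCI) algorithm. For $n\gtrsim\lambda^{-2}\log p$,
with high probability, its output
\begin{itemize}
\item has $O(\kappa/\lambda^2)$ wrong adjacencies;
\item has $O((r+1)\kappa/\lambda^2)$ false edge marks, if orientations are
propagated for $r$ steps;
\item lacks, for each fixed $t\le r$, only $O(\kappa/\lambda^2)$ of the
identifiable arrowheads that need at most $t$ propagation steps.
\end{itemize}
All errors are counted against the unselected population, and none of the bounds
depends on $p$. The algorithm is not told $\kappa$, and the required sample size
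does not depend on it. For fixed $\lambda$, the number of wrong adjacencies is thus
$o(p)$ even if the selection probability is only $e^{-o(p)}$.

The proof has a statistical and a graphical part. The statistical part
(Section~\ref{sec:highdim}) shows that, on small sets of variables, any selection
from a Gaussian population acts approximately like selection on a few of the
variables. Under the bound on the condition number, it follows that all low-order
partial correlations are nearly unbiased, except for pairs that meet a small
exceptional set. The graphical part (Section~\ref{sec:oracle}) controls the spread
of the remaining errors. One wrong collider can trigger exponentially many
orientations in $r$ steps. We arrange the orientation rules so that only $O(r)$ of
them can be false in a graph of bounded degree, without losing any identifiable
arrowhead.

Section~\ref{sec:lower} gives lower bounds for small $\lambda$ and $\kappa\ge3$.
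Over all selections with budget $\kappa$, every method makes order
$\min(p,\kappa/\lambda^2)$ adjacency errors. Every method that orients as far as
SRCI on unselected data returns order $\min(p,(r+1)\kappa/\lambda^2)$ false marks.
SRCI does not report all identifiable tails, and we show that reporting them can
cost $p/4$ false marks at a constant budget.

Several ideas come from earlier work. That conditioning a product measure on a
likely event disturbs few coordinates is central to parallel repetition
\cite{Raz98} and to presampling in cryptography \cite{Unruh07,CDGS18}.
Theorem~\ref{th:local} is a finite-sample analogue for dependent Gaussian
variables. Control of all large subsets of a sample, and covariance bounds in
Frobenius norm, are familiar from robust estimation \cite{SCV18,IK22}. The two
kinds of arrowheads in Lemma~\ref{lem:chain} were found by Claassen and Heskes
\cite[Lemma 7]{CH11}; we need a graphical version in which the first kind is local.
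The proof of Lemma~\ref{lem:free} adapts the elimination orderings of chordal
graphs \cite{RTL76}. All proofs are in the Appendix.

\section{Preliminaries}

Section~\ref{sec:defs} fixes the graphical terms and lists the known facts that we
use. Section~\ref{sec:budget} defines the selection budget.

\subsection{Graphical definitions}\label{sec:defs}

We follow the terminology of \cite[Section 2]{CMKR12}. Let $\cG$ be a DAG on
$\bX\,\dot\cup\,\bL\,\dot\cup\,\bS$, with $|\bX|=p\ge2$. The \emph{population MAG}
$\cM$ is obtained by marginalizing over both $\bL$ and $\bS$. It has only directed
and bi-directed edges, and it has the same ancestral relations on $\bX$ as $\cG$.
We write $\an(\cdot)$ for ancestors in $\cM$, with every vertex an ancestor of
itself. The subgraph induced by $T$ is $\cM[T]$, and $h$ is the number of edges on
a longest directed path of $\cM$. Distances are measured in the skeleton. The
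symbol $\ast$ stands for any edge mark.

The ordered pair $(u,v)$ denotes an arrowhead at $v$ on an edge $uv$. A mark of a
MAG is \emph{invariant} if all Markov equivalent MAGs have it. The skeleton and the
invariant arrowheads determine the Markov equivalence class of $\cM$
\cite{ARSZ05,Zhang08}.

\begin{defi}
On an edge $uv$ of an estimated graph, an arrowhead at $v$ is \emph{false} if
$v\in\an(u)$, and a tail at $v$ is \emph{false} if $v\notin\an(u)$.
\end{defi}

A tail that is not false thus asserts causation. In \cite{CMKR12} it may instead
indicate a directed path to $\bS$.

A path $\langle a,c_1,\dots,c_\ell,w,b\rangle$ is \emph{discriminating} for $w$ if
$a$ and $b$ are nonadjacent and every $c_i$ is a collider on the path and a parent
of $b$. We allow $\ell=0$, so that unshielded triples are discriminating paths.
Every set that $m$-separates $a$ and $b$ contains $w$ if $w$ is a noncollider on
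such a path, and omits $w$ otherwise.

The following orientation rules \cite{Zhang08} start from a skeleton with circle
marks and a set $\sep(a,b)$ for each nonadjacent pair. Rule (R0) is applied first,
to all unshielded triples. The others are then applied until nothing changes. Only
circles are ever changed.
\begin{itemize}
\item[(R0)] If $\langle a,w,b\rangle$ is unshielded and $w\notin\sep(a,b)$, place
$(a,w)$ and $(b,w)$.
\item[(R1)] If $x\sto u$, the edge $uv$ has a circle at $u$, and $x,v$ are
nonadjacent, orient $u\to v$.
\item[(R2)] If $u\to w\sto v$ or $u\sto w\to v$, and $u,v$ are adjacent, place
$(u,v)$.
\item[(R3)] If $a\sto v\sfrom b$ is unshielded, $u$ is adjacent to $a$, $b$ and
$v$, and the edges $ua$ and $ub$ have circles at $u$, place $(u,v)$.
\item[(R4)] Let the present marks make $\langle a,c_1,\dots,c_\ell,w,b\rangle$
discriminating, with $\ell\ge1$, and let $wb$ have a circle at $w$. Orient $w\to b$
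if $w\in\sep(a,b)$, and $c_\ell\leftrightarrow w\leftrightarrow b$ otherwise.
\end{itemize}
We use four known facts.
\begin{itemize}
\item[(F1)] An ancestral graph without undirected edges is maximal if and only if
no nonadjacent $a,b$ are joined by a path whose interior vertices are all colliders
and ancestors of $\{a,b\}$. In that case nonadjacent $a,b$ are $m$-separated by
$\an(\{a,b\})\setminus\{a,b\}$ \cite[Theorem 4.2]{RS02}.
\item[(F2)] Two MAGs are Markov equivalent if and only if they have the same
skeleton and, on every path that is discriminating for $w$ in both, $w$ is a
collider in both or in neither \cite{SR97}.
\item[(F3)] If $a,b$ are $m$-separated in a MAG by $Z$ but not by $Z\cup\{v\}$,
then every edge between $v$ and $Z\cup\{a,b\}$ has an arrowhead at $v$
\cite[Lemma 2]{CH11}.
\item[(F4)] Given the skeleton of a MAG and true separating sets, (R0)--(R4) place
only invariant marks, and they place all invariant arrowheads
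\cite{ARSZ05,Zhang08}.
\end{itemize}
By (F1), $\cM[T]$ is a MAG. By (F2), a mark that is invariant for $\cM[T]$ is
invariant for $\cM$.

\subsection{Probabilistic description of selection}\label{sec:budget}

Let $P$ be the distribution of $\bX$ in the population. The data form an
$n\times p$ matrix with law $\Prob$. An unselected sample has law $P^n$.

\begin{defi}\label{def:budget}
The data have \emph{selection budget} $\kappa\ge0$ if
$\Prob(A)\le e^{\kappa n}P^n(A)$ for every event $A$ that does not depend on the
order of the rows.
\end{defi}

\begin{example}\label{ex:iid}
Let the rows be independent copies of $\bX$ given $\bS=\mathbf s$, where this event
has probability $\pi>0$. Each row has density at most $1/\pi$ with respect to $P$.
So the budget is $\log(1/\pi)$, for any number of selection variables with any
parents.
\end{example}

\begin{example}\label{ex:subset}
Let $N$ units be drawn independently from the population, and let any rule choose
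$n$ of them. The rule may use all variables of all units. This covers quotas,
rankings and deliberate manipulation. A union bound over the
$\binom Nn\le(eN/n)^n$ subsets gives the budget $\log(eN/n)$.
\end{example}

\section{The algorithm and its oracle version}\label{sec:oracle}

This section is deterministic. We assume that every vertex of $\cM$ is adjacent to
at most $q\ge1$ others. We are given an independence oracle that may answer
arbitrarily for pairs that meet a small unknown set of vertices.

\subsection{The origin of invariant arrowheads}

\begin{defi}\label{def:anchor}
Let $u$ and $v$ be adjacent in $\cM$. We call $(u,v)$ \emph{anchored} if $\cM$ has
a discriminating path $\langle a,c_1,\dots,c_\ell,w,b\rangle$ on which $w$ is a
collider, such that $u\in\an(\{a,b\})$ and $w\in\an(v)$.
\end{defi}

The path in this definition may be far from $u$, but the arrowhead can always be
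found nearby.

\begin{lemma}[Local rule]\label{lem:anchor}
Let $(u,v)$ be anchored, and let $T$ contain all vertices within distance $3$ of
$u$. Then $(u,v)$ is an invariant arrowhead of $\cM[T]$.
\end{lemma}

\begin{lemma}[Propagation rule]\label{lem:chain}
For every invariant arrowhead $(u,v)$ of $\cM$ there is a path
$v_0\sto v_1\to\cdots\to v_{t+1}$ in $\cM$, with $0\le t\le h$, such that
$(v_0,v_1)$ is anchored, $(v_t,v_{t+1})=(u,v)$, and all consecutive triples are
unshielded.
\end{lemma}

We call such a path a \emph{derivation} of $(u,v)$ in $t$ steps. The least possible
$t$ is the \emph{depth} of the arrowhead. By the two lemmas, (R1) is the only rule
that has to act over long distances in order to find all arrowheads.

The next lemma limits the harm that (R1) can do. Call $v$ a \emph{free parent} of
$u$ if $v\to u$ and $v$ is adjacent to every other vertex $y$ with $y\sto u$. For a
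set $D$, let $F_r(D)$ consist of the vertices that can be reached from $D$ by
moving at most $r$ times to a free parent.

\begin{lemma}\label{lem:free}
For every vertex $u$ and every $r\ge0$, we have $|F_r(\{u\})|\le1+q\min(r,h)$.
\end{lemma}

\subsection{The SRCI algorithm}

\begin{algo}[SRCI]\label{alg}
The input consists of independence decisions and integers $q\ge1$ and $r\ge0$.
\begin{enumerate}
\item Start with the complete graph $\cC$ on $\bX$. For each pair $a,b$, query all
sets $Z\subseteq\bX\setminus\{a,b\}$ with $|Z|\le q$. If some $Z$ is declared to
make $a$ and $b$ independent, delete the edge and store one such $Z$ as
$\sep(a,b)$.
\item While some vertex has degree above $q$, take it together with $q+1$ vertices
adjacent to it, and \emph{discard} these $q+2$ vertices by deleting all their
edges.
\item For each vertex $u$, make a fresh copy of the subgraph of $\cC$ induced by
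the vertices within distance $3$ of $u$, and apply (R0)--(R4) to the copy. Put
$(u,v)$ into $\cA_0$ if this arrowhead is placed in the copy made for $u$.
\item Set $\cT=\varnothing$. For $t=1,\dots,r$, start with $\cA_t=\cA_{t-1}$. Add
$(u,v)$ to $\cA_t$ and to $\cT$ whenever $(v,u)\notin\cA_0$ and $\cC$ has an
unshielded triple $\langle x,u,v\rangle$ with $(x,u)\in\cA_{t-1}$ and
$u\in\sep(x,v)$.
\item Return $\cC$ with the arrowheads in $\cA_r$. For $(u,v)\in\cT$, put a tail at
$u$ unless that end has an arrowhead. All other marks are circles.
\end{enumerate}
\end{algo}

Step 1 makes at most $p^{q+2}$ queries, and the other steps take polynomial time.
The search in Step 1 is not restricted to current adjacency sets, so that a wrong
deletion cannot affect other pairs. Discarded vertices are isolated, so every
separating set needed in Steps 3 and 4 has been stored. Fresh copies keep the
errors of Step 3 local. The condition $(v,u)\notin\cA_0$ in Step 4 lets false
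arrowheads travel only along free parents.

\begin{defi}
A pair $a,b$ is \emph{correctly tested} if the following two conditions hold.
First, Step 1 keeps the edge if and only if it is in $\cM$. Second, for every
discriminating path of $\cM$ between $a$ and $b$, the discriminated vertex is in
$\sep(a,b)$ if and only if it is a noncollider.
\end{defi}

\begin{theo}\label{th:stable}
Let $\cM$ have degree at most $q$. Suppose that there is a set $E$ of at most $k$
vertices such that all pairs in $\bX\setminus E$ are correctly tested. Then the
output of SRCI has the following properties.
\begin{itemize}
\item[\textup{(i)}] Its skeleton differs from that of $\cM$ in at most $2q(q+2)k$
pairs.
\item[\textup{(ii)}] It has at most $(q+2)^8(1+\min(r,h))\,k$ false marks.
\item[\textup{(iii)}] There is a set $D$ of at most $(q+2)^6k$ vertices such that
the output contains every invariant arrowhead with a derivation in at most $r$
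steps that avoids $D$. For $t\le r$, it lacks at most $(q+2)^{t+8}k$ invariant
arrowheads of depth at most $t$.
\item[\textup{(iv)}] If $E=\varnothing$ and $r\ge h$, it has the skeleton and
exactly the invariant arrowheads of $\cM$, and all its tails are invariant.
\end{itemize}
\end{theo}

\begin{example}
Let $\cM$ be a complete binary tree of height $h$, directed away from the root,
together with two isolated vertices $y$ and $y'$. No mark is invariant. Suppose
that errors on pairs containing $y$ or $y'$ create a v-structure
$y\sto w\sfrom y'$ at a leaf $w$, and no other collider. For $r\ge2h$, SRCI then
orients all $2^{h+1}-2$ edges of the tree away from $w$. Only the $h$ edges between
$w$ and the root point the wrong way.
\end{example}

\section{Error bounds in sparse high-dimensional settings}\label{sec:highdim}

From now on $P$ is Gaussian with a positive definite covariance matrix $\Sigma$. We
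write $\Sigma_{ab\mid Z}$ for the $2\times2$ conditional covariance matrix of
$(X_a,X_b)$ given the variables in $Z$, and $\rho_{ab\mid Z}$ for the partial
correlation. A hat denotes the same quantity computed from the sample covariance
matrix of the selected data. The letters $C$ and $c$ stand for positive absolute
constants.

\subsection{Selection acts on few variables}

Let $\cH$ be the space of linear combinations of the observed variables, and let
$\cH_T$ be the span of the variables in $T$. We write $\langle f,g\rangle$ for the
population covariance and $\langle f,g\rangle_n$ for the sample covariance with
divisor $n-1$. The corresponding norm and seminorm are $\|\cdot\|$ and
$\|\cdot\|_n$. Given $B\subseteq\bX$, we decompose $f=f^B+f^\perp$, where $f^B$ is
the population projection of $f$ on $\cH_B$.

If selection depended only on the variables in $B$, the residuals $f^\perp$ would
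keep their variances and remain uncorrelated with $\cH_B$. For a suitable small
$B$, this is approximately true of every selection.

\begin{theo}\label{th:local}
Let $P$ be Gaussian, and let the data have budget $\kappa$. Let $s\ge1$,
$0<\delta\le1$ and $n\ge Cs\delta^{-2}\log p$. With probability at least
$1-e^{-n\delta^2/400}$ there is a set $B$ with $|B|\le400s\kappa/\delta^2$ such
that, for all $T$ with $|T|\le s$ and all $f,g\in\cH_T$,
\begin{align}
|\langle f^\perp,g^\perp\rangle_n-\langle f^\perp,g^\perp\rangle|
  &\le\delta\|f^\perp\|\,\|g^\perp\|,\label{eq:loc1}\\
|\langle f^\perp,g^B\rangle_n|&\le\delta\|f^\perp\|\,\|g^B\|_n.\label{eq:loc2}
\end{align}
\end{theo}

No condition on $\Sigma$ is needed here. To count the affected tests, we must also
limit how many of them can be sensitive to one direction in $\cH$.

\begin{defi}\label{def:gamma}
Take distinct variables, regress each of them on at most $q+1$ others, and let
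$e_1,\dots,e_m$ be the population residuals, scaled to unit variance. The
\emph{coherence} $\Gamma$ is the supremum of $\sum_i\langle e_i,g\rangle^2$ over
all such choices and all $g\in\cH$ with $\|g\|=1$.
\end{defi}

\begin{lemma}\label{lem:gamma}
If the correlation matrix has condition number at most $\Lambda$, then
$\Gamma\le(1+\Lambda\sqrt{q+2})^{2(q+2)}$. If the matrix of absolute off-diagonal
correlations has spectral norm $\theta<1$, then $\Gamma\le2/(1-\theta)^2$ for
every $q$.
\end{lemma}

\begin{theo}\label{th:tests}
Let $P$ be Gaussian, let its correlation matrix have condition number at most
$\Lambda$, and let the data have budget $\kappa$. Let $q\ge1$, $0<\varepsilon<1$
and $n\ge Cq\varepsilon^{-2}\log p$. With probability at least
$1-2e^{-cn\varepsilon^2}$ there is a set $E$ with
$|E|\le C\Gamma\Lambda q\kappa/\varepsilon^2$ such that
\begin{equation}\label{eq:loewner}
(1-\varepsilon)\Sigma_{ab\mid Z}\preceq\hat\Sigma_{ab\mid Z}
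\preceq(1+\varepsilon)\Sigma_{ab\mid Z}
\end{equation}
for all distinct $a,b\notin E$ and all $Z\subseteq\bX\setminus\{a,b\}$ with
$|Z|\le q$.
\end{theo}

The sets $Z$ may meet $E$. This matters because $E$ is unknown. The theorem does
not involve a graph, and it also controls the regression coefficient of $X_b$ on
$X_a$ after adjustment for any $q$ covariates.

\subsection{The sample version of SRCI}

The sample version declares $a$ and $b$ independent given $Z$ when
$|\hat\rho_{ab\mid Z}|\le\lambda/2$, where $0<\lambda<1$. We make four assumptions,
in which all quantities may vary with $n$.
\begin{itemize}
\item[(B1)] $P$ is Gaussian, and its correlation matrix has condition number at
most $\Lambda$.
\item[(B2)] $\cM$ has degree at most $q$. For nonadjacent $a,b$ there is a set $Z$
with $|Z|\le q$ and $|\rho_{ab\mid Z}|\le\lambda/4$.
\item[(B3)] For $|Z|\le q$ we have $|\rho_{ab\mid Z}|\ge\lambda$ if $a,b$ are
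adjacent in $\cM$, or if they are joined by a discriminating path whose interior
vertices in $Z$ are exactly its colliders.
\item[(B4)] The data have selection budget $\kappa$.
\end{itemize}
Assumptions (B1)--(B3) concern only the population. The second part of (B2) holds
if there are $m$-separating sets of size at most $q$, and it also admits
approximate separating sets as in \cite{CDS21}. Assumption (B3) is an analogue for
MAGs of restricted strong faithfulness \cite{URBY13}. It involves only pairs within
distance two. Both (B2) and (B3) follow from the assumptions made for FCI in
\cite[Theorem 4.2]{CMKR12}, applied to the unselected population. The bound on the
condition number is an additional assumption.

\begin{theo}\label{th:main}
Assume \textup{(B1)--(B4)} and $n\ge Cq\lambda^{-2}\log p$. With probability at
least $1-2e^{-cn\lambda^2}$, the sample version of SRCI satisfies the hypothesis of
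Theorem~\ref{th:stable} with
\[
k=C\,\Gamma\Lambda q\,\kappa/\lambda^2 .
\]
On this event, with a constant $K$ that depends only on $q$ and $\Lambda$, the
following holds for every $r$.
\begin{itemize}
\item[\textup{(i)}] At most $K\kappa/\lambda^2$ adjacencies are wrong.
\item[\textup{(ii)}] At most $K(1+\min(r,h))\kappa/\lambda^2$ edge marks are false.
\item[\textup{(iii)}] For $t\le r$, at most $K(q+2)^t\kappa/\lambda^2$ invariant
arrowheads of depth at most $t$ are missing.
\item[\textup{(iv)}] If $k<1$ and $r\ge h$, the skeleton and the invariant
arrowheads of $\cM$ are recovered exactly.
\end{itemize}
\end{theo}

The sample size does not involve $\kappa$, $\Lambda$ or $\Gamma$. For $\kappa=0$,
part (iv) therefore recovers the Markov equivalence class under the growth
conditions of \cite{CMKR12}, with no bound on the condition number. For $\kappa>0$,
our bound on $K$ is exponential in $q\log q$ in general. It is polynomial in $q$
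under the second condition of Lemma~\ref{lem:gamma}. The choice $r=p$ is always
allowed, and it gives $O((h+1)\kappa/\lambda^2)$ false marks.

\section{Worst-case examples}\label{sec:lower}

We now show that the dependence on $\kappa$, $\lambda$ and $r$ in parts (i) and
(ii) cannot be improved. Say that a population $P$ \emph{imitates} a population
$P'$ at cost $\kappa$ if both of the following hold.
\begin{itemize}
\item[(a)] Each population has a selection event of probability at least
$e^{-\kappa}$, and the two selected distributions are equal.
\item[(b)] For every $n$, some data law with budget $\kappa$ relative to $P$ is
within total variation distance $2e^{-\kappa n/2}$ of an unselected sample from
$P'$.
\end{itemize}

\begin{theo}\label{th:lower}
There is an absolute constant $\lambda_0>0$ with the following property. Let
$\lambda\le\lambda_0$, $\kappa\ge3$, $r\ge0$, $p\ge r+3$ and
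\[
m=\min\{\lfloor\kappa/(10\lambda^2)\rfloor,\ \lfloor p/(r+3)\rfloor\}.
\]
There are populations $P$ and $P'$, with MAGs $\cM$ and $\cM'$, that satisfy
\textup{(B1)--(B3)} with $q=3$ and $\Lambda=2$, such that $P$ imitates $P'$ at cost
$\kappa$. The two skeletons differ in $m$ pairs, and $m(r+1)$ invariant arrowheads
of $\cM'$ of depth at most $r$ are false in $\cM$.
\end{theo}

By (a), every estimator makes at least $m/2$ adjacency errors in expectation in one
of the two populations, at every sample size. Take $r=0$ and compare with
Theorem~\ref{th:main}, noting that SRCI never makes more than $qp$ such errors. For
fixed $q\ge3$ and $\Lambda\ge2$, the unavoidable number of wrong adjacencies thus
has order $\min(p,\kappa/\lambda^2)$ in this range of $\lambda$ and $\kappa$. The
lower bound carries over to Example~\ref{ex:subset}, because $N\ge2ne^\kappa$ units
contain $n$ selected ones with probability at least $1-e^{-n/4}$.

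Next, suppose that a method finds all invariant arrowheads of depth at most $r$,
with probability at least $3/4$, in unselected samples from $P'$. By (b), some
selection from $P$ with budget $\kappa$ makes it return $m(r+1)$ false marks with
probability at least $3/4-2e^{-\kappa n/2}$. This selection satisfies
Definition~\ref{def:budget}, but need not have the special form of
Example~\ref{ex:iid} or~\ref{ex:subset}.

Our last result explains why SRCI leaves some invariant tails unreported.

\begin{theo}\label{th:tails}
For infinitely many $p$ there are populations $P$ and $P'$ that satisfy
\textup{(B1)--(B3)} with $q=3$, $\Lambda=2$ and $\lambda=\lambda_0$, and have
$h\le2\log_2p$, such that $P$ imitates $P'$ at cost $3$ and at least $p/4$
invariant tails of $\cM'$ are false in $\cM$.
\end{theo}

In this example, SRCI with unlimited propagation returns $O(\log p)$ false marks. A
method that is consistent for all invariant marks on unselected data can be made to
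return $p/4$ of them.

\section{Discussion}

The graph of a system records which variables affect selection, but not how much
selection there is. We have shown that, for sparse and well-conditioned Gaussian
populations with a sufficient signal, the amount alone limits the damage. The
number of wrong adjacencies is logarithmic in the inverse sampling fraction and
does not grow with the number of variables. In a large system most adjacencies and
most arrowheads of small depth can therefore be recovered, even when selection
depends on every variable.

The results have limits. They bound the number of false statements but do not
locate them, and Theorem~\ref{th:lower}(a) shows that this cannot be done in
general. Selection events of probability zero are not covered. The constants in our
proofs are large, so the bounds give orders of magnitude and are not calibrated
error counts for a particular study. We have not examined the algorithm in
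simulations.

Gaussianity cannot simply be replaced by conditions on second moments. Mix two
centered Gaussian distributions with unit variances in equal proportions, where
$p/2$ disjoint pairs have correlation $1/2$ in one component and $-1/2$ in the
other, and all other correlations vanish. The mixture has identity covariance, yet
selecting one component creates $p/2$ edges at budget $\log2$. On the other hand,
Theorem~\ref{th:stable} is free of distributional assumptions. An analogue of
Theorem~\ref{th:tests} for any other class of populations would therefore extend
our main result to that class.

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:oracle}}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Take a discriminating path as in Definition~\ref{def:anchor} and a directed path
$w=w_0\to\cdots\to w_j=v$. By (F1), $w\notin\an(\{a,b\})$. Hence no $w_i$ is an
ancestor of $a$, $b$ or $u$, and every edge $uw_i$ has an arrowhead at $w_i$.

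We first move both paths into $T$. If some $w_i$ is not adjacent to $u$, take the
last such vertex. Then $\langle w_i,w_{i+1},u\rangle$ is an unshielded collider. We
use it as the discriminating path, and start the directed path at $w_{i+1}$. So we
may assume that all $w_i$ are adjacent to $u$. If now $b$ is neither equal nor
adjacent to $u$, we use the unshielded collider $\langle b,w,u\rangle$ instead. So
we may also assume that $b$ is equal or adjacent to $u$. Both replacements preserve
the conditions of Definition~\ref{def:anchor}. Now every $c_i$ is within distance
$2$ of $u$, and $a$ is within distance $3$.

Let $Z^*=\an(\{a,b\})\setminus\{a,b\}$ and $Z=Z^*\cap T$. A path that $m$-connects
$a$ and $b$ in $\cM[T]$ given $Z$ would also connect them in $\cM$ given $Z^*$. So
by (F1), $Z$ separates $a$ and $b$ in $\cM[T]$. Given $Z\cup\{v\}$, the
discriminating path connects them in $\cM[T]$, because all $c_i$ lie in $Z$ and the
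directed path from $w$ to $v$ lies in $T$. These two statements hold in every MAG
that is Markov equivalent to $\cM[T]$. Since $u\in Z\cup\{a,b\}$ and
$v\notin Z\cup\{a,b\}$, the lemma follows from (F3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Call $(u,v)$ \emph{inherited} if $u\to v$ in $\cM$ and there is an invariant
arrowhead $(x,u)$ with $x$ not adjacent to $v$. It suffices to show that every
invariant arrowhead is anchored or inherited. Indeed, passing from $(u,v)$ to
$(x,u)$ replaces the head by one of its parents, and this can be done at most $h$
times.

We start with an observation.
\begin{itemize}
\item[($\dagger$)] If $(u,w)$ is anchored or inherited, $w\to v$ in $\cM$, and
$u,v$ are adjacent, then $(u,v)$ is anchored or inherited.
\end{itemize}
This is immediate if $(u,w)$ is anchored. Otherwise $x\sto u\to w\to v$, where
$(x,u)$ is invariant and $x,w$ are nonadjacent. Since $\cM$ is ancestral, $u\to v$
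and $x\ne v$. If $x,v$ are nonadjacent, then $(u,v)$ is inherited. If they are
adjacent, then $x\sto v$, since otherwise $u\in\an(x)$. In that case
$\langle x,v,w\rangle$ is an unshielded collider and $u\in\an(w)$, so $(u,v)$ is
anchored.

Now run (R0)--(R4) with true separating sets. By (F4), all marks placed are marks of
$\cM$, and all invariant arrowheads are placed. We use induction on the order of
placement.

Arrowheads placed by (R0) are anchored, and those placed by (R1) are inherited. In
(R2), the case $u\sto w\to v$ is ($\dagger$). In the case $u\to w\sto v$, if
$(w,v)$ is anchored, then so is $(u,v)$, because $u\in\an(w)$. If $(w,v)$ is
inherited, then $w\to v$, and ($\dagger$) applies to the earlier arrowhead $(u,w)$.

In (R3), the triple $\langle a,u,b\rangle$ was not oriented by (R0), so it is a
noncollider and $u\in\an(\{a,b\})$. Thus $\langle a,v,b\rangle$ anchors $(u,v)$. In
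(R4), the arrowhead $(w,b)$ is covered by ($\dagger$), applied to the earlier
arrowhead $(w,c_\ell)$ and the edge $c_\ell\to b$. If $w$ is a collider, then the
discriminating path itself anchors $(c_\ell,w)$ and $(b,w)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
List the vertices that can be reached from $u$ along free parents as
$u=u_0,u_1,\dots,u_m$, with children before their parents. For $t<m$, let $A_t$
consist of those $u_j$ with $j>t$ that are free parents of some $u_i$ with
$i\le t$. Then $u_{t+1}\in A_t$.

We claim that the vertices of $A_t$ are pairwise adjacent. This holds for $t=0$,
because two free parents of one vertex are adjacent. The set $A_{t+1}$ consists of
$A_t\setminus\{u_{t+1}\}$ and the free parents of $u_{t+1}$. By induction, each
$y\in A_t\setminus\{u_{t+1}\}$ is adjacent to $u_{t+1}$. It comes later in the
list, so it is not a child of $u_{t+1}$, and hence $y\sto u_{t+1}$. Therefore $y$
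is adjacent to all free parents of $u_{t+1}$ other than itself. This proves the
claim.

Let $u_j$ be a free parent of $u_i$. Then $u_j\in A_t$ for $i\le t<j$. By the
claim, $u_j$ is adjacent to all of $u_i,\dots,u_{j-1}$, so $j-i\le q$. A vertex
reached in $t$ moves thus has index at most $qt$. Finally, the moves follow a
directed path backward, so there are at most $h$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stable}]
The groups discarded in Step 2 are disjoint. Each contains an edge that is not in
$\cM$, and hence a vertex of $E$. So the set $E_1$, consisting of $E$ and all
discarded vertices, has at most $(q+2)k$ elements. After Step 2, the graphs $\cC$
and $\cM$ have the same adjacencies within $\bX\setminus E_1$, and both have degree
at most $q$. This proves (i).

Let $E_2$ consist of $E_1$ and the vertices adjacent to it in $\cC$. Call $u$
\emph{clean} if its distance from $E_2$ in $\cM$ exceeds $3$. Let $D$ be the set of
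vertices within distance $4$ of $E_2$ in $\cM$. Then
$|D|\le(q+1)^5(q+2)k\le(q+2)^6k$. A vertex outside $D$ is clean, and so are all
vertices adjacent to it in $\cC$.

For a clean vertex $u$, the balls of radius $3$ around $u$ in $\cC$ and in $\cM$
are the same set $T$. It avoids $E_1$, so all pairs in $T$ are correctly tested and
the induced skeletons agree. The rules consult a separating set only to decide
whether the discriminated vertex of a path is a collider. By induction over the
applications of the rules, Step 3 at $u$ therefore coincides with a run on $\cM[T]$
with true separating sets. By (F4),
\begin{equation}\label{eq:clean}
\text{for clean $u$:}\qquad (u,v)\in\cA_0\iff
(u,v)\text{ is an invariant arrowhead of }\cM[T].
\end{equation}

For (ii), we show by induction on $t$ that if $(u,v)\in\cA_t$ is false, then
$v\in F_t(D)$. This is clear if $v\in D$. Otherwise $u$ and $v$ are clean, and
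$v\to u$ in $\cM$. By \eqref{eq:clean}, $(u,v)\notin\cA_0$. So it was added in
Step 4, because of some $(x,u)\in\cA_{t-1}$. As $u$ is clean,
$\langle x,u,v\rangle$ is an unshielded noncollider of $\cM$. Since $v\to u$, we
get $u\to x$. Thus $(x,u)$ is false, and $u\in F_{t-1}(D)$. If $v$ were not a free
parent of $u$, there would be an unshielded collider $v\to u\sfrom y$. Then
\eqref{eq:clean}, applied at $v$, would give $(v,u)\in\cA_0$, and Step 4 would not
have added $(u,v)$. So $v$ is a free parent of $u$, and $v\in F_t(D)$.

Suppose next that the tail at $u$ on an edge $uv$ is false, and that $u\notin D$.
It was placed because of an unshielded noncollider $\langle x,u,v\rangle$ of $\cM$
with $(x,u)\in\cA_r$. Since $v\sto u$ in $\cM$, we have $u\to x$. So $(x,u)$ is
false, and $u\in F_r(D)$. Hence all false marks lie at vertices of $F_r(D)$. Each
vertex carries at most $q$ marks, and (ii) follows from Lemma~\ref{lem:free}.

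For (iii), take a derivation $v_0,\dots,v_{t+1}$ with $t\le r$ that avoids $D$. By
Lemma~\ref{lem:anchor} and \eqref{eq:clean}, $(v_0,v_1)\in\cA_0$. For
$1\le i\le t$, the triple $\langle v_{i-1},v_i,v_{i+1}\rangle$ is unshielded in
$\cC$, and $v_i$ is in its separating set. Also $(v_{i+1},v_i)\notin\cA_0$, by
\eqref{eq:clean} and $v_i\to v_{i+1}$. So $(v_i,v_{i+1})\in\cA_i$ by induction. The
head of a missing arrowhead of depth at most $t$ is therefore within distance $t+1$
of $D$. There are at most $q(q+1)^{t+1}|D|$ such arrowheads.

In (iv), $D$ is empty. All invariant arrowheads are found, by (iii) and
Lemma~\ref{lem:chain}. The elements of $\cA_0$ are invariant for $\cM$, by
\eqref{eq:clean} and (F2). Step 4 preserves invariance, because Markov equivalent
MAGs have the same unshielded noncolliders.
\end{proof}

\subsection{Proofs for Section~\ref{sec:highdim}}

Identify $\cH$ isometrically with $\mathbb R^p$ by sending $\sum_v\alpha_vX_v$ to
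$\Sigma^{1/2}\alpha$. Put $\nu=n-1$. Let $U$ be an $n\times\nu$ matrix whose columns
are orthonormal and orthogonal to the constant vector. If $Y$ is the data matrix,
set $W=U^{\mathsf T}Y\Sigma^{-1/2}$. Then
$\langle f,g\rangle_n=(Wf)^{\mathsf T}(Wg)/\nu$, and under $P^n$ the entries of $W$
are independent standard normal variables. Permuting the rows of $Y$ multiplies $W$
on the left by an orthogonal matrix. All events below are invariant under such
multiplications, so Definition~\ref{def:budget} applies to them. We write $|\cdot|$
for the Euclidean norm of a vector and $\|\cdot\|_F$ for the Frobenius norm.

We need two standard bounds.
\begin{itemize}
\item[(G1)] The largest singular value of an $i\times j$ standard Gaussian matrix
exceeds $\sqrt i+\sqrt j+t$ with probability at most $e^{-t^2/2}$. If $i\ge j$, the
smallest is below $\sqrt i-\sqrt j-t$ with probability at most $e^{-t^2/2}$
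\cite[Theorem II.13]{DS01}.
\item[(G2)] If a set has standard Gaussian measure at least $1/2$, the points at
Euclidean distance more than $t$ from it have measure at most $e^{-t^2/2}$
\cite{Ledoux01}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:local}]
Say that $T$ \emph{fails given} $B$ if \eqref{eq:loc1} or \eqref{eq:loc2} is
violated for some $f,g\in\cH_T$. This event is determined by the restriction of $W$
to $\cH_{B\cup T}$.

Fix $B$ and $T$, work under $P^n$, and condition on the restriction of $W$ to
$\cH_B$. Applying $W$ to an orthonormal basis of $\{f^\perp:f\in\cH_T\}$ gives a
standard Gaussian matrix $V$ with $\nu$ rows and at most $s$ columns. Inequality
\eqref{eq:loc1} holds if the singular values of $V/\sqrt\nu$ are within $\delta/3$
of $1$. The space $\{Wg^B:g\in\cH_T\}$ is fixed by the conditioning and has
dimension at most $s$. Inequality \eqref{eq:loc2} holds if the projection of $V$ on
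this space has spectral norm at most $\delta\sqrt\nu$. For large $C$ we have
$\sqrt s\le\delta\sqrt\nu/6$. Then (G1) with $t=\delta\sqrt\nu/6$ bounds the
conditional probability of failure by $3e^{-\nu\delta^2/72}$.

Call $T_1,\dots,T_m$ a \emph{failing sequence} if each $T_j$ has at most $s$
elements and fails given $T_1\cup\dots\cup T_{j-1}$. By successive conditioning and
a union bound, a failing sequence of length $m$ exists with $P^n$-probability at
most
\[
\bigl(3p^se^{-\nu\delta^2/72}\bigr)^m\le e^{-mn\delta^2/200}.
\]
Take $m=\lfloor400\kappa/\delta^2\rfloor+1$. Under $\Prob$, the probability is at
most
\[
e^{\kappa n-mn\delta^2/200}\le e^{-mn\delta^2/400}\le e^{-n\delta^2/400}.
\]
Outside this event, extend the empty sequence for as long as possible, and let $B$
be the union of its sets. Then $|B|\le s(m-1)$, and no $T$ fails given $B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
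The coherence does not depend on the scales of the variables. Choose them so that
the eigenvalues of $\Sigma$ lie in $[1,\Lambda]$, and put $s=q+2$. For a unit $g$,
let $\gamma_v=\langle X_v,g\rangle$, so that $|\gamma|^2\le\Lambda$. If $e$ is the
unit residual of $X_x$ on the other variables of a set $T\ni x$, then
\begin{equation}\label{eq:resid}
\langle e,g\rangle^2=\frac{(\Sigma_T^{-1}\gamma_T)_x^2}{(\Sigma_T^{-1})_{xx}}
\le\Lambda\,(\Sigma_T^{-1}\gamma_T)_x^2,
\end{equation}
where $\Sigma_T$ is the principal submatrix. Its eigenvalues $\mu_j$ are at least
$1$, and $\prod_j(I-\Sigma_T/\mu_j)=0$. Expanding this identity writes
$\Sigma_T^{-1}$ as $\sum_{l<s}\beta_l\Sigma_T^l$ with
$|\beta_l|\le\binom s{l+1}$.

Let $J$ and $\zeta$ be the entrywise squares of $\Sigma$ and $\gamma$. The entry
$(\Sigma_T^l\gamma_T)_x$ is a sum of at most $s^l$ products. By the Cauchy--Schwarz
inequality its square is at most $s^l(J^l\zeta)_x$, a bound that does not depend on
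$T$. The column sums of $J$ are at most $\Lambda^2$, so
$\sum_x(J^l\zeta)_x\le\Lambda^{2l+1}$. As the regressed variables are distinct,
Minkowski's inequality gives
\[
\Bigl(\sum_i\langle e_i,g\rangle^2\Bigr)^{1/2}
\le\Lambda\sum_{l<s}\binom s{l+1}(\Lambda\sqrt s)^l\le(1+\Lambda\sqrt s)^s .
\]

For the second statement, scale to unit variances, and let $A$ be the matrix of
absolute off-diagonal correlations. Then $(\Sigma_T^{-1})_{xx}\ge1$ and
$|\gamma|^2\le2$. By the Neumann series, the absolute values of the entries of
$\Sigma_T^{-1}$ are bounded by the corresponding entries of $(I-A)^{-1}$. This
matrix has spectral norm at most $1/(1-\theta)$, and the equality in
\eqref{eq:resid} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tests}]
The statement does not depend on the scales of the variables, so let the
eigenvalues of $\Sigma$ lie in $[1,\Lambda]$. Put $s=q+2$, $\eta=\varepsilon/100$
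and $\delta=\sqrt\eta$.

\emph{Step 1: two likely events.} Let $\mathcal W$ be the closed set of
$\nu\times p$ matrices $W'$ such that
\[
(1-\eta)\|f\|\le|W'f|/\sqrt\nu\le(1+\eta)\|f\|
\qquad\text{for all $f\in\cH_T$ and $|T|\le s$.}
\]
By (G1), $P^n(W\notin\mathcal W)\le2p^se^{-\nu\eta^2/8}\le e^{-n\eta^2/20}\le1/2$
for large $C$. If $\kappa\le\eta^2/40$, then
$\Prob(W\notin\mathcal W)\le e^{-n\eta^2/40}$. If $\kappa>\eta^2/40$, then by (G2)
the Frobenius distance from $W$ to $\mathcal W$ exceeds $2\sqrt{\kappa n}$ with
$\Prob$-probability at most $e^{\kappa n}e^{-2\kappa n}\le e^{-n\eta^2/40}$. In
both cases, with probability at least $1-e^{-n\eta^2/40}$,
\begin{equation}\label{eq:decomp}
W=W'+\Delta,\qquad W'\in\mathcal W,\qquad\|\Delta\|_F^2\le8\kappa\nu .
\end{equation}
By Theorem~\ref{th:local}, with probability at least $1-e^{-n\eta/400}$ there is
also a set $B$ with $|B|\le400s\kappa/\eta$ for which \eqref{eq:loc1} and
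\eqref{eq:loc2} hold. We work on the intersection of these two events.

\emph{Step 2: few disjoint pairs are irregular.} For a triple $(a,b,Z)$ with
$|Z|\le q$, let $R$ be the orthogonal complement of $\cH_Z$ in
$\cH_{Z\cup\{a,b\}}$. Call the triple \emph{regular} if every unit $e\in R$
satisfies
\begin{equation}\label{eq:regular}
|\Delta e|^2/\nu\le\eta^2,\qquad\|e^B\|^2\le\eta/\Lambda,\qquad
\|e^B\|_n^2\le\eta .
\end{equation}
Take $m$ irregular triples whose pairs $\{a_i,b_i\}$ are disjoint, and let $\Pi_i$
be the projections on their planes $R_i$. The unit residuals of $X_{a_i}$ on $Z_i$
and of $X_{b_i}$ on $Z_i\cup\{a_i\}$ form an orthonormal basis of $R_i$. So
$\sum_i\Pi_i\preceq\Gamma I$ by Definition~\ref{def:gamma}, and
\begin{equation}\label{eq:bessel}
\sum_i\|A\Pi_i\|_F^2\le\Gamma\|A\|_F^2
\qquad\text{for every matrix $A$ with $p$ columns.}
\end{equation}
Let $\Pi_B$ be the projection on $\cH_B$. Since the covariance matrix of $B$ has
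eigenvalues at least $1$, we have $\Pi_B\preceq\sum_{v\in B}X_vX_v^{\mathsf T}$,
where the $X_v$ are viewed as vectors in $\mathbb R^p$. With \eqref{eq:decomp} this
gives
\[
\|W\Pi_B\|_F^2/\nu\le2\sum_{v\in B}|W'X_v|^2/\nu+2\|\Delta\|_F^2/\nu
\le4\Lambda|B|+16\kappa .
\]
Apply \eqref{eq:bessel} to $\Delta/\sqrt\nu$, $\Pi_B$ and $W\Pi_B/\sqrt\nu$ in order
to count the violations of the three conditions in \eqref{eq:regular}. We obtain
\[
m\le\frac{8\Gamma\kappa}{\eta^2}+\frac{\Gamma\Lambda|B|}{\eta}
+\frac{\Gamma(4\Lambda|B|+16\kappa)}{\eta}
\le\frac{2024\,\Gamma\Lambda s\kappa}{\eta^2}.
\]
Take a maximal family of such triples, and let $E$ be the union of its pairs. Then
$E$ has the required size, and all triples with $a,b\notin E$ are regular.

\emph{Step 3: regular triples satisfy \eqref{eq:loewner}.} Let $e\in R$ be a unit
vector. By \eqref{eq:decomp} and \eqref{eq:regular},
\begin{equation}\label{eq:norm}
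1-2\eta\le\|e\|_n\le1+2\eta .
\end{equation}
Let $z\in\cH_Z$ satisfy $\|z\|_n=1$. Expanding $z=z^B+z^\perp$ and using
\eqref{eq:loc1} and \eqref{eq:loc2} gives
$1\ge(1-2\delta)(\|z^B\|_n^2+\|z^\perp\|^2)$. Hence
$\|z^B\|_n^2+\|z^\perp\|^2\le2$.

Let $y\in\cH_Z$ be obtained from $z$ by dropping the variables in $B$, and let
$\alpha$ be its coefficient vector. Then $y^\perp=z^\perp$. The coefficients of
$z^\perp$ outside $B$ are $\alpha$, so
$\|y\|\le\sqrt\Lambda|\alpha|\le\sqrt\Lambda\|z^\perp\|$. Since
$\langle e,y\rangle=0$,
\[
|\langle e^\perp,z^\perp\rangle|=|\langle e^B,y^B\rangle|
\le\sqrt\Lambda\|e^B\|\,\|z^\perp\|\le\delta\|z^\perp\| .
\]
Together with \eqref{eq:regular}, \eqref{eq:loc1} and \eqref{eq:loc2}, this yields
\begin{align*}
|\langle e,z\rangle_n|
&\le|\langle e^B,z\rangle_n|+|\langle e^\perp,z^B\rangle_n|
 +|\langle e^\perp,z^\perp\rangle_n|\\
&\le\delta\bigl(1+\|z^B\|_n+2\|z^\perp\|\bigr)\le\delta(1+\sqrt{10})\le5\delta .
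\end{align*}
So the sample projection of $e$ on $\cH_Z$ has squared length at most $25\eta$. By
\eqref{eq:norm},
\[
1-29\eta\le\min_{z\in\cH_Z}\|e-z\|_n^2\le1+29\eta .
\]
For $\beta\in\mathbb R^2$, the population residual of $\beta_1X_a+\beta_2X_b$ on
$Z$ lies in $R$ and has variance $\beta^{\mathsf T}\Sigma_{ab\mid Z}\beta$. Its
sample residual variance on $Z$ is $\beta^{\mathsf T}\hat\Sigma_{ab\mid Z}\beta$.
The last display therefore gives \eqref{eq:loewner}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Theorem~\ref{th:tests} with $\varepsilon=\lambda/10$, and let $a,b\notin E$.
Scale $\Sigma_{ab\mid Z}$ to have unit diagonal. Then \eqref{eq:loewner} shows that
each entry is estimated within $\varepsilon$. Hence
\[
|\hat\rho_{ab\mid Z}-\rho_{ab\mid Z}|\le2\varepsilon/(1-\varepsilon)\le\lambda/4
\qquad\text{for all $|Z|\le q$.}
\]
By (B2) and (B3), Step 1 keeps the edge $ab$ if and only if it is in $\cM$. If the
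edge is deleted, then $Z=\sep(a,b)$ satisfies $|\rho_{ab\mid Z}|<\lambda$.

Let $\langle a,c_1,\dots,c_\ell,w,b\rangle$ be a discriminating path. The path
$\langle a,c_1,\dots,c_i,b\rangle$ is discriminating for the noncollider $c_i$. So
if $c_1,\dots,c_{i-1}\in Z$, then (B3) forces $c_i\in Z$. Thus $Z$ contains all
$c_i$. By (B3) again, it contains $w$ if and only if $w$ is a noncollider. The pair
is therefore correctly tested. The remaining claims follow from
Theorem~\ref{th:stable} and Lemma~\ref{lem:gamma}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

\begin{lemma}\label{lem:imitate}
Let $\kappa\ge3$, $L=dP'/dP$ and $\chi=\int L\,dP'$. If $\chi\le e^{\kappa/2}$,
then $P$ imitates $P'$ at cost $\kappa$.
\end{lemma}

\begin{proof}
The event $F=\{L\le2\chi\}$ has $P'(F)\ge1/2$. In $P'$, select the units in $F$. In
$P$, select a unit with probability $L\mathbf 1_F/(2\chi)$. The overall probability
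is then $P'(F)/(2\chi)\ge e^{-\kappa/2}/4\ge e^{-\kappa}$. Both selected
distributions equal $P'(\cdot\mid F)$, which proves (a).

For (b), condition $(P')^n$ on the event that the product of the $n$ values of $L$
is at most $e^{\kappa n}/2$. By Markov's inequality, the complement has probability
at most $2e^{-\kappa n/2}\le1/2$. So the conditional law is as close to $(P')^n$ as
required, and its density with respect to $P^n$ is at most $e^{\kappa n}$.
\end{proof}

For a DAG $\mathcal D$ on $\bX$, let $\Sigma(\mathcal D)$ be the covariance matrix
of the linear model with all edge weights equal to $\theta$ and independent standard
normal errors. All distributions below are centered.

\begin{lemma}\label{lem:weak}
There is an absolute constant $0<\theta\le1/10$ with the following property. Let
$\mathcal D$ have degree at most $3$ and no cycle of length $3$ or $4$ in its
skeleton. Let $\Sigma$ be symmetric and within $\theta^3$ of $\Sigma(\mathcal D)$
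in spectral norm. Then the eigenvalues of $\Sigma$ lie in $[1/2,2]$, and
\textup{(B1)} holds with $\Lambda=2$. Moreover, \textup{(B3)} holds with respect to
$\mathcal D$ for all $\lambda\le\theta^3$ and all $q$.
\end{lemma}

\begin{proof}
Let $A_{vu}=1$ if $u\to v$, and $A_{vu}=0$ otherwise. The spectral norm of $A$ is
at most $3$. So, in spectral norm and with absolute constants,
\[
\Sigma=I+\theta(A+A^{\mathsf T})
+\theta^2\bigl(A^2+(A^{\mathsf T})^2+AA^{\mathsf T}\bigr)+O(\theta^3).
\]
All eigenvalues and all conditional variances are thus $1+O(\theta)$. By the Schur
complement formula, the conditional covariance of $X_a$ and $X_b$ given $Z$ is
$\Sigma_{ab}-\theta^2j+O(\theta^3)$, where $j$ is the number of vertices of $Z$
adjacent to both. For adjacent $a,b$ this is $\theta+O(\theta^2)$. For an
unshielded triple $\langle a,w,b\rangle$, the vertex $w$ is the only one adjacent
to both $a$ and $b$, and we get
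\[
\theta^2\bigl(\mathbf 1\{w\text{ is a noncollider}\}-\mathbf 1\{w\in Z\}\bigr)
+O(\theta^3).
\]
There are no longer discriminating paths, because there are no triangles. The
claims follow for small $\theta$.
\end{proof}

We fix this $\theta$ and put $\lambda_0=\theta^3$. A distribution that is Markov to
a DAG of degree at most $3$ satisfies (B2) with $q=3$, since two nonadjacent
vertices are separated by the parents of one of them.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\cM'$ consist of isolated vertices and $m$ disjoint copies of
\[
a\to v_0\leftarrow b,\qquad v_0\to v_1\to\cdots\to v_r .
\]
Let $\cM$ be obtained by replacing each copy with
\[
v_r\to\cdots\to v_0,\qquad v_0\to a,\qquad v_0\to b,\qquad a\to b .
\]
The skeletons differ in $m$ pairs. In each copy, the $r+1$ arrowheads
$(a,v_0),(v_0,v_1),\dots,(v_{r-1},v_r)$ are invariant for $\cM'$, have depth at
most $r$, and are false in $\cM$.

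Let $P'$ have covariance $\Sigma'=\Sigma(\cM')$. It satisfies (B1)--(B3) by
Lemma~\ref{lem:weak}. Let $P$ have the covariance $\Sigma$ obtained from $\Sigma'$
by changing the covariance of $X_a$ and $X_b$ from $0$ to $-\lambda$ in each copy.
The variables $X_{v_0},\dots,X_{v_r}$ still form a Markov chain. The pair
$(X_a,X_b)$ is still independent of this chain given $X_{v_0}$, because that
statement involves only unchanged covariances. So $P$ is Markov to $\cM$, and (B2)
holds.

The matrix $\Sigma-\Sigma'$ has rank $2m$ and spectral norm $\lambda$, so
Lemma~\ref{lem:weak} applies to $\Sigma$ and $\cM'$. Every unshielded triple of
$\cM$ is an unshielded noncollider in both graphs. There is no longer
discriminating path in $\cM$, since the only vertices with two parents have no
children. It remains to check (B3) for the edges $ab$. The variables $X_a$ and
$X_b$ have unit variance and the same covariance with every other variable. So
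their conditional covariance given any $Z$ is at most $-\lambda$, and
$|\rho_{ab\mid Z}|\ge\lambda$.

Finally, $\Sigma^{-1}\Sigma'$ has $2m$ eigenvalues $1+\xi_j$ with
$|\xi_j|\le2\lambda$, and its other eigenvalues equal $1$. A Gaussian integral gives
\[
\chi=\prod_j(1-\xi_j^2)^{-1/2}\le(1-4\lambda^2)^{-m}\le e^{5m\lambda^2}
\le e^{\kappa/2},
\]
and Lemma~\ref{lem:imitate} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tails}]
Take two complete binary trees of height $j\ge2$, so that $p=2^{j+2}-2$. Direct the
first from its leaves $a_1,\dots,a_{2^j}$ to its root $u$. Direct the second from
its root $v$ to its leaves $b_1,\dots,b_{2^j}$. Add all edges $a_i\to b_i$ to obtain
a DAG $\mathcal D$, and add also $u\to v$ to obtain $\cM'$. Both graphs satisfy the
conditions of Lemma~\ref{lem:weak}, and their directed paths have at most
$2j+1\le2\log_2p$ edges. Let $P$ and $P'$ have covariances $\Sigma(\mathcal D)$ and
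$\Sigma(\cM')$.

The distribution $P$ is also generated by the DAG $\cG$ in which every edge
$a_i\to b_i$ of $\mathcal D$ is replaced by a standard normal latent common parent.
To see this, give its two edges the weight $\sqrt\theta$, and give $a_i$ and $b_i$
the error variances $1-\theta$ and $1+\theta^2-\theta$. The MAG $\cM$ of $\cG$ is
$\mathcal D$ with $a_i\leftrightarrow b_i$ in place of $a_i\to b_i$. It has the
same skeleton and unshielded colliders as $\mathcal D$, and no triangles. So
(B1)--(B3) hold for $(P,\cM)$ as well as for $(P',\cM')$.

Let $w_i$ be the child of $a_i$ in the first tree. In every MAG that is Markov
equivalent to $\cM'$, the unshielded colliders give $a_i\sto w_i$, and the
unshielded noncolliders then give a directed path from $w_i$ through $u$ and $v$ to
$b_i$. The triple $\langle w_i,a_i,b_i\rangle$ is an unshielded noncollider. An
arrowhead $(b_i,a_i)$ would therefore force $a_i\to w_i$ and make $a_i$ an ancestor
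of $b_i$, which is impossible. So the tail at $a_i$ on the edge $a_ib_i$ is
invariant for $\cM'$. All these $2^j\ge p/4$ tails are false in $\cM$.

The two densities differ only in the factor of $X_v$. Hence
\[
\chi=\mathrm E\exp(\theta^2X_u^2)
=\bigl(1-2\theta^2\operatorname{Var}(X_u)\bigr)^{-1/2}\le e^{3/2},
\]
and Lemma~\ref{lem:imitate} applies with $\kappa=3$.
\end{proof}

\end{document}
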